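# Online Multi-Class Selection with Cancellation: Tight Bounds for Proportional Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multi-class selection when the seller may cancel earlier acceptances at no cost. Suppose there are $K$ classes, each agent has at most $r$ labels, and valuations lie in $[1,\theta]$. For every inventory size, we prove that the optimal proportional fairness guarantee is $\Theta(\min\{r,\sqrt K,1+\ln(r\theta)\})$. Cancellation therefore gives a constant guarantee for disjoint classes. In contrast, when $1\ll\ln(r\theta)\ll\min\{r,\sqrt K\}$, the optimum is $(1+o(1))\ln(r\theta)$ both with and without cancellation. We also allow the seller to keep a waiting list and decide at the end. Over a wide range of parameters we determine the optimum up to a factor $1+o(1)$. Even with identical valuations, a constant guarantee needs a list of length exponential in $K$.

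## 1 Introduction

In the Online Multi-class Selection (OMcS) problem of Zargari, Nekouyan, Hallett, Sun and Tan [ZNH+25], a seller allocates $B$ identical units to sequentially arriving agents and must treat $K$ classes fairly. The model has two sources of difficulty. Acceptances are irrevocable, and agents are *multi-labeled*, so that one acceptance may benefit several classes.

The first difficulty can often be removed. In cloud scheduling, a motivating application of OMcS, a running job can be preempted. For efficiency this solves the problem, since the seller simply holds the $B$ best agents seen so far. For fairness among disjoint classes it nearly does so, since each class can hold its own best agents. This paper asks: *how much fairness does the right to cancel buy when classes overlap?*

Overlap creates a new obstacle. An agent cannot be cancelled for one of its classes and retained for another. After most of its classes have found better agents, it may still be needed by the few that have not. We show that this can force the seller to retain essentially everything that fairness once forced it to accept.

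### 1.1 Our Contributions

We determine the optimal guarantee under cancellation up to an absolute constant, for all parameters (Theorem 4.1). The main algorithm is $9\sqrt K$-proportionally fair and needs no bound on valuations (Theorem 3.2). Without cancellation, no guarantee independent of $\theta$ is possible.

We then find the leading constant in two regimes (Theorem 4.2). With few labels per agent, a simple set-aside rule is asymptotically optimal. With many labels and moderate $\theta$, cancellation improves fairness by only a factor $1+o(1)$. In both regimes we obtain the asymptotic fairness–efficiency frontier (Corollary 4.3).

Finally, we let the seller keep $W\ge B$ agents waiting and choose among them at the end. For unrestricted labels and moderate $\theta$, the optimal guarantee is
$$(1+o(1))\,\ln\frac{K\theta}{1+\ln(W/B)}$$
(Theorem 5.2). The benefit of waiting is thus only doubly logarithmic in the length of the list.

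### 1.2 Related Work

**Online fair selection.** The single-labeled problem is studied in [ZNST25]. There, irrevocable decisions already force a ratio of at least $1+\ln\theta$. For multi-labeled agents with a common $\theta$, the guarantee stated in [ZNH+25] is $\frac{K+1}{2}(1+\ln\theta)$. Banerjee et al. [BGH+22] study irrevocable allocation of public goods. Their binary, unit-budget case corresponds to $\theta=B=1$ and $r=K$, where they prove a lower bound of $\frac12\sum_{i\le K}1/i$ and an upper bound of $2\ln(2K)$. Our lower bound for proportional fairness is asymptotically twice theirs, and it holds against cancellation and polynomial-size waiting lists. Our irrevocable benchmark adapts their greedy rule.

**Cancellation and changing committees.** Revocable acceptances have been studied in advertising [BHK09, FKM+09] and in submodular maximization [BFS15]. Do et al. [DHLS22] obtain tight logarithmic bounds for extended justified representation in irrevocable committee elections. Dong and Peters [DP25] maintain proportional committees as the candidate set changes. They limit the number of changes per step, whereas our restriction is that a dismissed agent never returns.

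**Streaming set cover.** Emek and Rosén [ER14] prove a tight $\Theta(\sqrt n)$ ratio for semi-streaming and preemptive set cover on $n$ elements; see also [CW16]. We borrow two ideas from this line of work. One is to keep a set only when it improves many elements. The other is to build hard instances from affine planes. Our lower bounds combine the latter with the increasing sequences of one-way trading [EFKT01].

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Statement and Assumptions

Agent $t\in[T]$ requests one unit and reveals a valuation $v_t\in[1,\theta]$ and a nonempty label set $\mathcal J_t\subseteq[K]$ with $|\mathcal J_t|\le r\le K$. The seller knows $B,K,r,\theta$, but not $T$. The instance is fixed before the seller's random choices. This is the model of [ZNH+25] with a common fluctuation ratio, and $r=K$ leaves the labels unrestricted.

**Definition 1 (Waiting list and cancellation).** An algorithm with a *waiting list of size* $W\ge B$ holds sets $S_t\subseteq S_{t-1}\cup\{t\}$, where $S_0=\emptyset$ and $|S_t|\le W$. When the sequence ends, it serves at most $B$ agents of $S_T$. A *cancellation algorithm* is one with $W=B$.

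An *irrevocable* algorithm serves every agent that it ever holds.

### 2.2 Efficiency and Fairness Metrics

Let $x_t$ be the probability that agent $t$ is served. As in [ZNH+25], we evaluate expected utilities, so class $j$ receives $U_j(\mathbf x)=\sum_{t:\,j\in\mathcal J_t}v_tx_t$. A vector $\mathbf w\in[0,1]^T$ is *feasible* if $\sum_tw_t\le B$. An algorithm is *$\alpha$-competitive* if $\alpha\sum_tv_tx_t\ge\sum_tv_tw_t$ for every instance and every feasible $\mathbf w$.

**Definition 2 ($\beta$-Proportional Fairness).** For $\beta\ge1$, an allocation $\mathbf x$ is $\beta$-PF if every feasible $\mathbf w$ satisfies
$$\frac1K\sum_{j\in[K]}\frac{U_j(\mathbf w)}{U_j(\mathbf x)}\le\beta,$$
where $0/0=0$ and $c/0=\infty$ for $c>0$. An algorithm is $\beta$-PF if this holds on every instance.

Let $\beta_{\rm irr}\ge\beta_{\rm can}\ge\beta_W$ be the infima of the guarantees achievable by irrevocable, cancellation and waiting-list algorithms, respectively. Asymptotic statements hold along any sequence of parameters satisfying their hypotheses, with $B$ arbitrary.

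Define the *price* of agent $t$ as $p_t=\sum_{j\in\mathcal J_t}v_t/U_j(\mathbf x)$. Part (a) of the next lemma is used for upper bounds and part (b) for lower bounds. The proof is in Appendix A.

**Lemma 2.1.**

*(a) If every agent satisfies $x_t\ge\eta>0$ or $p_t\le\gamma K/B$, then $\mathbf x$ is $(\gamma+1/\eta)$-PF. If every agent satisfies the second condition, then $\mathbf x$ is $\gamma$-PF.*

*(b) Let $\mathcal F$ be a nonempty family of $k$-subsets of $F\subseteq[K]$ that covers all classes of $F$ equally often. If the instance contains $B$ copies of $(v,\mathcal J)$ for every $\mathcal J\in\mathcal F$, and $\mathbf x$ is $\beta$-PF, then*
$$\sum_{j\in F}U_j(\mathbf x)\ge\frac{Bvk|F|}{K\beta}.$$

## 3 OMcS with Cancellation: Algorithms

We give one algorithm for each of the terms $r$, $\sqrt K$ and $\ln(r\theta)$. All three are integral. The proofs are in Appendix B.

### 3.1 Warm Up: A Set-Aside Algorithm

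> **Algorithm 1 (Seats).** Give each class $\lfloor B/K\rfloor$ seats. Give one more seat to each of $B-K\lfloor B/K\rfloor$ distinct classes chosen uniformly at random. Each class fills its seats with its highest-valued agents so far, breaking ties in favor of earlier arrivals. Hold every agent who occupies a seat.

**Theorem 3.1 (Few Labels).** *Seats is $(r+1)$-PF. If $B<K$, it is $r$-PF.*

For single-labeled agents, cancellation thus improves the guarantee from at least $1+\ln\theta$ to at most $2$.

### 3.2 A Guarantee Independent of Labels and Valuations

Seats makes no attempt to find agents that serve many classes at once. Our second algorithm gives each class $B$ tokens, and lets a class move a token to a better agent only when many other classes move with it.

Let $\operatorname{lev}(t)=\lfloor\log_2v_t\rfloor$ be the *level* of agent $t$. A token has the level of the agent carrying it, or level $-1$ if it has not yet been placed.

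> **Algorithm 2 (Quorum).** Set $\kappa=\sqrt{5K}$. With probability $1/2$, run Seats. Otherwise, draw a class $j^*$ uniformly at random and process each agent $t$ as follows.
>
> 1. Let $A_t$ be the set of classes in $\mathcal J_t$ that own a token of level less than $\operatorname{lev}(t)$.
> 2. If $|A_t|\ge\kappa$, each class in $A_t$ moves one of its lowest-level tokens to $t$.
> 3. Hold exactly the agents that carry a token of $j^*$.

**Theorem 3.2 (Arbitrary Labels and Valuations).** *For $K\ge5$, Quorum is $4\sqrt{5K}$-PF. Consequently, $\beta_{\rm can}\le9\sqrt K$ for all parameters.*

A class can be left alone on an agent after its partners have moved on, and that agent is then served with small probability. The analysis does not prevent this. It shows that few agents ever receive tokens at any one level, so the total harm is bounded by a geometric series.

### 3.3 An Irrevocable Benchmark

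To measure the value of cancellation, we need an irrevocable algorithm with the correct leading constant. We use the greedy rule of [BGH+22], with a floor $d$ in place of its set-aside budget. For $0<d\le r$, define
$$g=1+\ln(r\theta/d),\qquad \gamma(d)=g+\ln(2g),\qquad \lambda=\gamma(d)K/B.$$

> **Algorithm 3 (Greedy$(d)$).** Start with $u_j=0$ for all $j$. When agent $t$ arrives, let $y_t$ be the least $y\in[0,1]$ satisfying
> $$\sum_{j\in\mathcal J_t}\frac{v_t}{\max\{u_j+\lambda v_ty,\ d\}}\le1,$$
> or $y_t=1$ if there is none. Add $\lambda v_ty_t$ to $u_j$ for each $j\in\mathcal J_t$. Round $\mathbf y$ online, preserving its marginals.

The last step can use the lossless scheme of [ZNH+25] or systematic sampling [Mad49]. The latter draws $\xi$ uniformly from $[0,1)$ and accepts $t$ when $[\sum_{s<t}y_s,\sum_{s\le t}y_s)$ meets $\xi+\mathbb Z$. It accepts $t$ with probability $y_t$, and accepts at most $B$ agents if $\sum_ty_t\le B$.

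**Proposition 3.3.** *Greedy$(d)$ satisfies $\sum_ty_t\le B$. Moreover, Greedy$(1/2)$ is $(\gamma(1/2)+1)$-PF. Hence $\beta_{\rm irr}\le(1+o(1))\ln(r\theta)$ as $r\theta\to\infty$.*

## 4 OMcS with Cancellation: Optimal Guarantees

The best of the three algorithms is always optimal up to a constant factor.

**Theorem 4.1 (All Parameters).** *Let $N=\min\{r,\sqrt K,1+\ln(r\theta)\}$. For all $B,K,r,\theta$,*
$$N/240\le\beta_{\rm can}\le9N.$$

The hard instance places the classes at the points of an affine plane, and each agent covers part of a line. Agents arrive in rounds, with valuations or label sets that grow from round to round. After each round, we choose a line on which the seller holds little and *retire* some of its points. Their classes never appear again.

The retired classes have a strong joint claim, because agents on their line would have served many of them together. The seller has lost most of those agents, and every other line contains at most one of these points. Meeting the claim therefore ties up inventory permanently. A careful choice of parameters gives sharp constants.

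**Theorem 4.2 (Leading Constants).**

*(i) If $\ln(r\theta)\to\infty$ and $\ln(r\theta)=o(\min\{r,\sqrt K\})$, then both $\beta_{\rm can}$ and $\beta_{\rm irr}$ equal $(1+o(1))\ln(r\theta)$.*

*(ii) If $r=o(\min\{\sqrt K,\ln\theta\})$, then $(1-o(1))r\le\beta_{\rm can}\le r+1$. If also $r$ is fixed and $B<K$, then $\beta_{\rm can}\to r$.*

With unrestricted labels, part (i) says that cancellation has no first-order effect on fairness whenever $\theta=e^{o(\sqrt K)}$. It still helps efficiency, for which irrevocable algorithms lose a factor of order $\ln\theta$.

**Corollary 4.3 (Fairness–Efficiency Frontier).** *Any $\beta_0$-PF cancellation algorithm yields an $\alpha$-competitive and $\beta$-PF one for all finite $\alpha>1$ and $\beta$ with $1/\alpha+\beta_0/\beta=1$. Conversely, every $\alpha$-competitive and $\beta$-PF cancellation algorithm satisfies*
$$\frac1\alpha+\frac{\ln(r\theta)}{\beta}\le1+o(1)$$
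*in regime (i) with $\theta\to\infty$, and $1/\alpha+r/\beta\le1+o(1)$ in regime (ii).*

The proofs of these three results are in Appendix C.

## 5 Improving Group Fairness via a Waiting List

A seller with $W>B$ can keep alternatives that it may never serve. With $W=2^KB$, it can store the best $B$ agents for every label set and solve the problem offline. Our last algorithm interpolates between this and Greedy.

> **Algorithm 4 (Waitlist$(d)$),** for an integer $1\le d\le r$.
>
> 1. Run Greedy$(d)$ and hold the agents it accepts.
> 2. For every nonempty $Q\subseteq[K]$ with $|Q|\le d$, also hold the $B$ highest-valued agents whose label sets contain $Q$ (all of them if there are fewer), breaking ties in favor of earlier arrivals. Call these agents the *reserve*.
> 3. At the end, find a feasible $\mathbf z$ supported on the reserve that maximizes $\sum_j\ln U_j(\mathbf z)$, summed over the classes that appeared.
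> 4. With probability $\delta=1/(1+\sqrt{\gamma(d)+1})$, serve a marginal-preserving rounding of $\mathbf z$. Otherwise, serve the agents from step 1.

Greedy$(d)$ may neglect up to $d$ classes of each agent. The reserve can compensate these classes, whichever they turn out to be.

**Theorem 5.1.** *Waitlist$(d)$ holds at most $B(eK/d)^d$ agents and is $(1+\sqrt{\gamma(d)+1})^2$-PF.*

For unrestricted labels, this use of the list is asymptotically optimal.

**Theorem 5.2 (Optimal Guarantee with a Waiting List).** *Let $r=K$, $h=1+\ln(W/B)$ and $\Lambda=\ln(K\theta/h)$. If $\Lambda\to\infty$ and $\Lambda^2(h+\ln\Lambda)=o(K)$, then*
$$\beta_W=(1+o(1))\Lambda.$$

Both proofs are in Appendix D. For $\theta=1$, the hypotheses hold whenever $h=o(K)$. A list of size $Be^{K^c}$, for fixed $0<c<1$, therefore gives $(1-c+o(1))\ln K$. A constant guarantee requires $W=B\,e^{\Omega(K)}$.

## 6 Conclusion and Future Work

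The value of cancellation in OMcS depends on how much the classes overlap. Cancellation caps the fairness ratio at order $\min\{r,\sqrt K\}$, but has no first-order effect when the irrevocable ratio is large yet well below that cap.

We have not determined the leading constant when $\sqrt K$ is the smallest term, or at the boundaries between regimes. Other open directions are class-dependent fluctuation ratios, waiting lists outside the range of Theorem 5.2, and cancellation under the quota constraints of [ZNH+25].

## A Section 2 Proofs

### A.1 Proof of Lemma 2.1

(a) Either condition makes $p_t$ finite. Exchanging sums gives
$$\sum_j\frac{U_j(\mathbf w)}{U_j(\mathbf x)}=\sum_tw_tp_t,\qquad\text{and in particular}\qquad\sum_tx_tp_t\le K.\tag{1}$$
Agents with $x_t\ge\eta$ have $w_t\le x_t/\eta$, so they contribute at most $K/\eta$ to $\sum_tw_tp_t$. The others contribute at most $\gamma K$.

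(b) Let $\mathbf w$ select the $B$ copies of $(v,\mathcal J)$. Then $\sum_{j\in\mathcal J}1/U_j(\mathbf x)\le K\beta/(Bv)$. By the AM–HM inequality, the average of $U_j(\mathbf x)$ over $\mathcal J$ is at least $Bvk/(K\beta)$. Averaging over $\mathcal J\in\mathcal F$ gives the same bound for the average over $F$. ∎

## B Section 3 Proofs

### B.1 Proof of Theorem 3.1

Let $b=\lfloor B/K\rfloor$. An agent among the best $b$ of one of its classes has $x_t=1$.

For any other agent $t$, each class $j\in\mathcal J_t$ has at least $b+1$ agents of value at least $v_t$, counting $t$ itself. The class has at most $b+1$ seats, and $B/K$ seats in expectation. Hence
$$U_j(\mathbf x)\ge Bv_t/K\quad\text{for all }j\in\mathcal J_t,\tag{2}$$
and $p_t\le rK/B$. Apply Lemma 2.1(a) with $\eta=1$. If $B<K$, then $b=0$ and (2) holds for every agent. ∎

### B.2 Proof of Theorem 3.2

The token process does not depend on $j^*$. Tokens move only to the arriving agent, and the tokens of one class lie on distinct agents. So Quorum is a valid cancellation algorithm. If agent $t$ carries $\tau_t$ tokens at the end, then $x_t\ge\tau_t/(2K)$.

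Each move strictly increases the level of a token, so each of the $KB$ tokens visits each level at most once. An agent that receives tokens receives at least $\kappa$ of them. Therefore, at most $KB/\kappa$ agents of any one level ever receive tokens.

For $i\ge0$, let $C_i$ be the set of classes whose tokens all have level at least $i$ at the end. For $j\in C_i$, let $T_j$ be the set of $B$ agents carrying its tokens. Then $U_j(\mathbf x)\ge\sum_{s\in T_j}2^{\operatorname{lev}(s)}\tau_s/(2K)$, and the AM–HM inequality gives
$$\frac1{U_j(\mathbf x)}\le\frac{2K}{B^2}\sum_{s\in T_j}\frac{2^{-\operatorname{lev}(s)}}{\tau_s}.$$
Agent $s$ belongs to at most $\tau_s$ of the sets $T_j$. Summing over $j$ yields
$$\sum_{j\in C_i}\frac1{U_j(\mathbf x)}\le\frac{2K}{B^2}\sum_{i'\ge i}\frac{KB}{\kappa}2^{-i'}=\frac{4K^2}{B\kappa\,2^i}.\tag{3}$$

Now fix an agent with $x_t<\eta:=\kappa/(2K)$, and let $i=\operatorname{lev}(t)$. We claim that $|\mathcal J_t\setminus C_i|<\kappa$. Levels never decrease, so $\mathcal J_t\setminus C_i\subseteq A_t$. This proves the claim if $|A_t|<\kappa$.

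Otherwise, every class in $A_t$ placed a token on $t$. A class removes that token only when it is one of its lowest, and such a class belongs to $C_i$. Hence $|\mathcal J_t\setminus C_i|\le\tau_t\le2Kx_t<\kappa$, as claimed.

Since $K\ge5$, we have $\eta\le1/2$, so Seats does not serve $t$ with certainty. By (2), and because Seats runs with probability $1/2$, every $j\in\mathcal J_t$ has $U_j(\mathbf x)\ge Bv_t/(2K)$. Use this bound outside $C_i$, and use (3) with $v_t<2^{i+1}$ inside $C_i$. We obtain
$$p_t\le\frac KB\Big(2\kappa+\frac{8K}\kappa\Big).$$
Lemma 2.1(a) now gives the guarantee $2\kappa+10K/\kappa=4\sqrt{5K}<9\sqrt K$. For $K<5$, Seats achieves $r+1\le9\sqrt K$. ∎

### B.3 Proof of Proposition 3.3

Write $\gamma=\gamma(d)$. Let $\psi(u)=u$ on $[0,1]$ and $\psi(u)=1+\ln u$ for $u>1$. This function is increasing and concave. Set $\Phi=\sum_j\psi(u_j/d)$.

Increase each allocation continuously from $0$ to $y_t$, updating the $u_j$ along the way, and let $Y$ be the total allocated so far. While the allocation to $t$ is increasing,
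$$\frac{\mathrm d\Phi}{\mathrm dY}=\lambda\sum_{j\in\mathcal J_t}\frac{v_t}{\max\{u_j,d\}}\ge\lambda.$$
Also, $\sum_ju_j\le\lambda r\theta Y$. If $Y$ ever reached $B$, Jensen's inequality would give
$$\gamma K\le\Phi\le K\psi(\gamma r\theta/d)=K(g+\ln\gamma).$$
But $g\ge1$ implies $\gamma<2g$, so $\gamma=g+\ln(2g)>g+\ln\gamma$. This contradiction proves feasibility.

Let $P=\{j:\lambda U_j(\mathbf y)<d\}$ at the end of the sequence. If $y_t<1$, the inequality in Algorithm 3 holds after step $t$, and it persists because the $u_j$ only grow. Each class of $\mathcal J_t\cap P$ contributes at least $1/d$ to its left side. Thus
$$y_t<1\quad\Longrightarrow\quad|\mathcal J_t\cap P|\le d\quad\text{and}\quad\sum_{j\in\mathcal J_t\setminus P}\frac{v_t}{U_j(\mathbf y)}\le\lambda.\tag{4}$$
For $d=1/2$, the intersection is empty. Lemma 2.1(a) with $\eta=1$ completes the proof. ∎

## C Section 4 Proofs

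### C.1 Ladders

A *ladder* is a sequence of positive integers $s_1<\dots<s_R$. With the convention $s_{R+1}=\infty$, define its weights and its *gain* by
$$\omega_\ell=\frac1{s_\ell}-\frac1{s_{\ell+1}},\qquad G=\sum_{\ell=1}^R\omega_\ell s_\ell=\sum_{\ell=1}^R\Big(1-\frac{s_\ell}{s_{\ell+1}}\Big).$$
The weights telescope: $\sum_{i\ge\ell}\omega_i=1/s_\ell$.

**Lemma C.1.** *For every integer $n\ge1$ and real $\sigma\ge1$, there is a ladder with $s_R\le\sigma$, $R\le1+(n+1)\ln\sigma$ and $G\ge\frac n{n+1}\ln\sigma$.*

*Proof.* Start from $s_1=1$ and iterate $s\mapsto s+\lceil s/n\rceil$ as long as the result is at most $\sigma$. Each step multiplies $s$ by at least $1+1/n\ge e^{1/(n+1)}$, which bounds $R$.

Since $s+\lceil s/n\rceil\le\frac{n+1}n(s+1)$, for $\ell<R$ we have
$$1-\frac{s_\ell}{s_{\ell+1}}\ge\frac n{n+1}\cdot\frac{s_{\ell+1}-s_\ell}{s_\ell+1}\ge\frac n{n+1}\ln\frac{s_{\ell+1}+1}{s_\ell+1}.$$
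Hence $G\ge1+\frac n{n+1}\ln\frac{s_R+1}2$. The stopping rule gives $\ln\sigma\le\ln\frac{s_R+1}2+\ln2+\frac1n$. The bound on $G$ follows because $\frac n{n+1}(\ln2+\frac1n)\le1$. ∎

We will factor each step as $s_\ell=v_\ell m_\ell$, where $v_\ell$ is a valuation and $m_\ell$ is a positive integer. If $s_R\le\theta'D'$ for a real $\theta'\ge1$ and an integer $D'\ge1$, then
$$m_\ell=\min\{s_\ell,D'\},\qquad v_\ell=s_\ell/m_\ell\tag{5}$$
gives $m_\ell\le D'$ and $v_\ell\in[1,\theta']$.

### C.2 The Hard Instance

**Lemma C.2.** *Let $q\le\sqrt K$ be prime, let $D=\lfloor K/q^2\rfloor$, and let $1\le k\le a<q$ be integers. Let $s_\ell=v_\ell m_\ell$ be a ladder of length $R$ and gain $G$, with $v_\ell\in[1,\theta]$ and integers $1\le m_\ell\le D^*:=\min\{D,\lfloor r/k\rfloor\}$. Suppose that*
$$\varphi:=1-\frac{Ra}{q(q-a)}>0.$$
*Then, for every $\beta$-PF cancellation algorithm, there is $\mu\in[0,1]$ such that*
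$$\frac1\beta\le\frac K{Dq^2}\Big(\frac{\mu q^2}{akG}+\frac1{\varphi a}\Big).\tag{6}$$
*If the algorithm is also $\alpha$-competitive and all $v_\ell\le\varepsilon\theta$ for some $\varepsilon<1$, then $\mu\le(1-1/\alpha)/(1-\varepsilon)$.*

*Proof.* Identify $Dq^2$ of the classes with $\mathbb F_q^2\times[D]$. The plane $\mathbb F_q^2$ has $q(q+1)$ lines of $q$ points each. Every point lies on $q+1$ lines, and two distinct lines share at most one point.

Initially all points are active, and each round will retire $a$ of them. Call a line *eligible* if it has at least $a$ active points. An ineligible line has more than $q-a$ retired points. The number of eligible lines is therefore always at least
$$q(q+1)-\frac{Ra(q+1)}{q-a}\ge\varphi q^2.$$

Round $\ell\in[R]$ has three steps.

1. For every eligible line $L$, every $k$-set $X$ of its active points, and every $m_\ell$-set $I\subseteq[D]$, present $B$ copies of $(v_\ell,X\times I)$. Tag these agents with $L$. Each has $km_\ell\le r$ labels.
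2. Choose an eligible line $L_\ell$ that minimizes the expected number of currently held agents with its tag, counting agents from all rounds so far. This number is at most $B/(\varphi q^2)$.
3. Retire a set $Z_\ell$ of $a$ active points of $L_\ell$, and put $F_\ell=Z_\ell\times[D]$.

After round $R$, present $B$ agents of value $\theta$ whose only label is a class at an active point. The construction uses the algorithm's distribution and not its random choices, so it defines a fixed instance.

Let $\mathbf x$ be the final allocation. Write $\ell(t)$ for the round of agent $t$, and let $\mu B$ be the sum of $x_t$ over the agents of rounds $1,\dots,R$.

Apply Lemma 2.1(b) to the sets $X\times I$ of round $\ell$ with $X\subseteq Z_\ell$. This gives
$$\sum_{j\in F_\ell}U_j(\mathbf x)\ge\frac{B\,ks_\ell\,aD}{K\beta}.$$

We next bound the same sum from above. Agents arriving after round $\ell$ have no label in $F_\ell$. An agent of a round $\ell(t)\le\ell$ whose tag is not $L_\ell$ covers at most one point of $Z_\ell$, so it contributes at most $x_ts_{\ell(t)}$. An agent of such a round with tag $L_\ell$ contributes at most $x_tks_\ell$. Since dismissed agents never return, the $x_t$ of the latter agents sum to at most $B/(\varphi q^2)$. Therefore
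$$\frac{B\,ks_\ell\,aD}{K\beta}\le\sum_{t:\,\ell(t)\le\ell}x_ts_{\ell(t)}+\frac{ks_\ell B}{\varphi q^2}.$$
Multiply by $\omega_\ell$ and sum over $\ell$. By telescoping,
$$G\,\frac{BkaD}{K\beta}\le\mu B+G\,\frac{kB}{\varphi q^2},$$
which rearranges to (6).

For the last claim, the offline optimum is $B\theta$. The algorithm obtains at most $(1-\mu)B\theta+\mu B\varepsilon\theta$, so $1-(1-\varepsilon)\mu\ge1/\alpha$. ∎

When also $q\le r$, we have $D^*\ge\max\{1,\lfloor r/q^2\rfloor\}$, and hence
$$r/(2q^2)\le D^*\le r.\tag{7}$$

### C.3 Proof of Theorem 4.1

The upper bound follows from Section 3, because $r+1\le2r$ and $\gamma(1/2)+1\le5+2\ln(r\theta)$.

For the lower bound, we may assume $N>240$, since $\beta_{\rm can}\ge1$. By Bertrand's postulate, there is a prime $q\in[N/2,N]$. Set $k=a=R=(q-1)/2$ and $s_\ell=2^{\ell-1}$. By (7),
$$\ln(\theta D^*)\ge N-1-\ln(2N^2)\ge N/2\ge\ln s_R,$$
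so (5) provides a valid factorization. We have $G\ge a/2$, $\varphi\ge1/2$, $a\ge q/3$ and $K/(Dq^2)\le2$. Inequality (6) gives
$$\frac1\beta\le2\Big(\frac{2q^2}{a^3}+\frac2a\Big)\le\frac{120}q\le\frac{240}N.\qquad∎$$

### C.4 Proofs of Theorem 4.2 and Corollary 4.3

The upper bounds in Theorem 4.2 are Proposition 3.3 and Theorem 3.1. For the first claim of the corollary, hold the $B$ highest-valued agents with probability $1/\alpha$, and otherwise run the $\beta_0$-PF algorithm. The result is $\alpha$-competitive, and each class keeps at least a $1-1/\alpha$ fraction of its utility.

For the lower bounds, fix an integer $n\ge4$ and put $\varepsilon=1/n$. We first take the limit in the problem parameters and then let $n\to\infty$.

**Regime (i).** Write $\Lambda=\ln(r\theta)$. Choose a prime $q\in[6n^2\Lambda,12n^2\Lambda]$ and set $k=a=\lfloor(1-\varepsilon)q\rfloor$. Then $q=o(\min\{r,\sqrt K\})$, so (7) applies and $K/(Dq^2)\to1$.

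Take $\theta'=\theta$ for the theorem. Take $\theta'=\varepsilon\theta$ for the corollary, where $\theta\to\infty$ ensures $\theta'\ge1$. Apply Lemma C.1 with $\sigma=\theta'D^*$, and factor the ladder by (5). By (7), $(1-o(1))\Lambda\le\ln\sigma\le\Lambda$. Hence
$$G\ge\frac{(1-o(1))\Lambda}{1+\varepsilon},\qquad R\le3n\Lambda,\qquad\varphi\ge1-\frac{R}{\varepsilon q}\ge\frac12.$$
Substituting into (6) gives
$$\frac\Lambda\beta\le(1+o(1))\Big(\frac{\mu(1+\varepsilon)}{(1-\varepsilon)^2}+\frac{\varepsilon^2}{3(1-\varepsilon)}\Big)=\mu+O(\varepsilon)+o(1).$$

**Regime (ii).** Choose a prime $q\in[n^3r,2n^3r]$. Then $q=o(\sqrt K)$, so $K/(Dq^2)\to1$. Set
$$k=r,\qquad a=n^2r,\qquad R=\lfloor(1-2\varepsilon)q^2/a\rfloor,\qquad m_\ell=1,\qquad v_\ell=n^{\ell-1}.$$
Since $R\le4n^4r=o(\ln\theta)$, eventually all $v_\ell\le\varepsilon\theta$. Since $a\le\varepsilon q$, we have $\varphi\ge1-\frac{1-2\varepsilon}{1-\varepsilon}\ge\varepsilon$. Moreover, $G\ge(1-\varepsilon)R\ge(1-\varepsilon)(1-3\varepsilon)q^2/a$. Substituting into (6) gives
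$$\frac r\beta\le(1+o(1))\Big(\frac\mu{(1-\varepsilon)(1-3\varepsilon)}+\varepsilon\Big)=\mu+O(\varepsilon)+o(1).$$

In both regimes, the bound $\mu\le1$ proves the theorem, and the bound $\mu\le(1-1/\alpha)/(1-\varepsilon)$ proves the corollary. ∎

## D Section 5 Proofs

### D.1 Proof of Theorem 5.1

The algorithm holds at most $B\sum_{i=0}^d\binom Ki\le B(eK/d)^d$ agents, where the term $i=0$ accounts for step 1. Its allocation is $\mathbf x=(1-\delta)\mathbf y+\delta\mathbf z$.

Every class that appeared is represented in the reserve, and so has $U_j(\mathbf z)>0$. The first-order optimality condition for $\mathbf z$ gives
$$\sum_j\frac{U_j(\mathbf w')}{U_j(\mathbf z)}\le K\quad\text{for every feasible }\mathbf w'\text{ supported on the reserve}.\tag{8}$$

By (1) and linearity, it suffices to bound $\sum_{t\in S}\sum_{j\in\mathcal J_t}v_t/U_j(\mathbf x)$ for a set $S$ of at most $B$ agents. Let $P$ be as in (4), and split the terms into three groups.

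**Terms with $y_t=1$.** Here $x_t\ge1-\delta$, so by (1) these terms total at most $K/(1-\delta)$.

**Terms with $y_t<1$ and $j\notin P$.** By (4), these total at most $B\lambda/(1-\delta)=\gamma(d)K/(1-\delta)$.

**Terms with $y_t<1$ and $j\in P$.** For each agent concerned, $Q_t=\mathcal J_t\cap P$ is nonempty and has at most $d$ elements. We assign these agents distinct representatives in the reserve. First, each of them that is in the reserve represents itself. For each remaining agent $t$, the reserve has $B$ agents of value at least $v_t$ whose labels contain $Q_t$. At most $B-1$ of them are already representatives, so we can choose an unused one. Applying (8) to the set of representatives bounds this group by $K/\delta$.

The guarantee is therefore
$$\frac{\gamma(d)+1}{1-\delta}+\frac1\delta=\big(1+\sqrt{\gamma(d)+1}\big)^2.\qquad∎$$

### D.2 Proof of Theorem 5.2

**Upper bound.** Let $\rho=K/h$. The hypotheses imply $\rho\to\infty$, and $\ln\rho\le\Lambda$ because $\theta\ge1$.

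If $h<4\ln\rho$, run Greedy$(d)$ with $d=1/2$. Otherwise, run Waitlist$(d)$ with $d=\lfloor h/(4\ln\rho)\rfloor$. In both cases $d\ge h/(8\ln\rho)$. In the second case, for large $\rho$,
$$d\ln(eK/d)\le\frac h{4\ln\rho}\ln(8e\rho\ln\rho)\le\frac h2\le h-1=\ln(W/B),$$
so the list is large enough. Finally,
$$1+\ln(K\theta/d)\le1+\Lambda+\ln(8\ln\rho)=(1+o(1))\Lambda.$$
Proposition 3.3 or Theorem 5.1 now gives $\beta_W\le(1+o(1))\Lambda$.

**Lower bound: parameters.** Fix an integer $n\ge4$ and put $\varepsilon=1/n$. Set
$$M=\lceil3n^2\Lambda\rceil,\qquad f=\lfloor K/M\rfloor,\qquad k=\lceil6Mn^2(h+4\ln M)\rceil,\qquad D=\lfloor f/k\rfloor.$$
For fixed $n$, we have $Mk=O(\Lambda^2(h+\ln\Lambda))=o(K)$. So eventually $f\ge K/(2M)$ and $1\le K/(4Mk)\le D\le K/h$. It follows that
$$\Lambda-O(\ln\Lambda)\le\ln(\theta D)\le\Lambda.$$
Take the ladder of Lemma C.1 with $\sigma=\theta D$, and factor it by (5) with $m_\ell\le D$. It satisfies $R\le3n\Lambda\le\varepsilon M$ and $G\ge(1-o(1))\Lambda/(1+\varepsilon)$.

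**The instance.** Draw disjoint $f$-subsets $F_1,\dots,F_R$ of $[K]$ uniformly at random. Let $V_\ell=[K]\setminus\bigcup_{i<\ell}F_i$, so that $|V_\ell|\ge(1-\varepsilon)K$. In round $\ell$, present $B$ copies of $(v_\ell,\mathcal J)$ for every $km_\ell$-subset $\mathcal J$ of $V_\ell$, in lexicographic order.

For an agent $t$ of round $\ell$, define
$$c_t=v_\ell\sum_{i\ge\ell}\omega_i\,|\mathcal J_t\cap F_i|.$$
Consider a $\beta$-PF algorithm. Since $km_\ell\le f$, Lemma 2.1(b) applies to the $km_\ell$-subsets of $F_\ell$. For every realization of the sets, we obtain
$$\sum_tx_tc_t=\sum_\ell\omega_\ell\sum_{j\in F_\ell}U_j(\mathbf x)\ge\frac G\beta\cdot\frac{Bkf}K.\tag{9}$$

**Few held agents have large $c_t$.** Put $\nu_\ell=km_\ell f/((1-\varepsilon)K)$. Call an agent $t$ of round $\ell$ *exceptional* if $|\mathcal J_t\cap F_i|>(1+\varepsilon)\nu_\ell$ for some $i\ge\ell$. By telescoping, every agent has $c_t\le k$, and every non-exceptional agent has
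$$c_t\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{kf}K.$$

Condition on $F_1,\dots,F_{\ell-1}$ and on the algorithm's random choices. This determines the list at the end of round $\ell$, while each $F_i$ with $i\ge\ell$ remains a uniform $f$-subset of $V_\ell$. For an agent $t$ of round $\ell$ on that list, $|\mathcal J_t\cap F_i|$ is therefore hypergeometric with mean at most $\nu_\ell$.

The Chernoff bound remains valid for sampling without replacement [Hoe63, Theorem 4]. A hypergeometric variable $H$ with mean at most $\nu$ thus satisfies $\Pr[H>(1+\varepsilon)\nu]\le e^{-\varepsilon^2\nu/3}$. Since $\nu_\ell\ge k/(2M)$, this probability is at most $e^{-h}M^{-4}$ here.

A served agent must be on the list at the end of its own round. Summing over rounds, list members and indices $i$, the expected number of exceptional agents served is at most
$$R^2We^{-h}M^{-4}\le\frac B{eM^2}.$$

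**Conclusion.** Take expectations in (9) over the sets $F_\ell$, and divide by $Bkf/K$. Using $K/f\le2M$, we get
$$\frac G\beta\le\frac{1+\varepsilon}{1-\varepsilon}+\frac Kf\cdot\frac1{eM^2}\le\frac{1+\varepsilon}{1-\varepsilon}+\frac1M.$$
Thus $\beta\ge(1-O(\varepsilon)-o(1))\Lambda$. Letting $n\to\infty$ completes the proof. ∎
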